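# Utility functions without critical points for preferences with a Sobolev normal field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a complete, continuous and locally nonsatiated preference on an open subset of $\mathbb R^n$ is determined by a continuous utility function whose approximate subdifferential never contains $0$. Such a function allows one to compute the Lagrange multipliers of multiobjective programs. We prove that it exists, and give it by an integral formula, if the indifference surfaces have a unit normal field in $W^{1,p}_{loc}$ with $p>n-1$, or of locally bounded variation when $n=2$. Neither convexity nor monotonicity is needed. For $n\ge3$, the exact threshold among Orlicz–Sobolev classes is Calderón's condition in dimension $n-1$. Whenever it fails, in particular for $p=n-1$, the class contains a strictly convex monotone preference with smooth indifference surfaces all of whose continuous utility functions are critical at every point. We also obtain the Kurdyka–Łojasiewicz inequality for $C^1$ functions whose normalized gradient is defined just above the critical level and satisfies the same integrability conditions up to that level.

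**Key words.** Preference, utility function, approximate subdifferential, error bound, Lagrange multipliers, Kurdyka–Łojasiewicz inequality.

## 1 Introduction

Our purpose is to find how much regularity a preference needs in order to have a utility function without critical points. The question comes from the multiobjective program

$$(P)\qquad \min f(x)\quad\text{subject to}\quad x\in C,\ \ g(x)\in D .$$

Here $X$ and $Y$ are Banach spaces, $C\subset X$ and $D\subset Y$ are closed, $g$ maps $X$ into $Y$, and the values of $f:X\to\mathbb R^n$ are compared by a preference $\prec$.

Continuing the work of Zhu [17], Bellaassali and Jourani [3] proved multiplier rules for $(P)$ in which the multiplier of $f$ is a limit of normals to the level sets of $\prec$. They identified these limits when $\prec$ has a continuous, possibly non-Lipschitzian, utility function $u$ with

$$\liminf_{z\to\bar z}d(0,\partial u(z))>0. \tag{1}$$

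This condition depends on the choice of $u$: the functions $u$ and $u^3$ determine the same preference. Debreu's representation theorem [6] gives no information on (1) and, as observed in [3], no way of computing $u$. One would like a criterion in terms of the preference alone. The natural datum is the field $\nu$ of unit normals to the indifference surfaces, which records the marginal rates of substitution.

The classical answer is Debreu's theory of smooth preferences [7]. For monotone preferences, a $C^1$ field $\nu$ yields a $C^1$ utility function with nonvanishing gradient. Mas-Colell [11] obtained regular Lipschitzian utility functions for his Lipschitzian preferences, and Lipschitzian fields are covered locally by the Frobenius theorems of Simić [15] and Rampazzo [13].

A second line of work removes critical points by reparametrizing the values of a function. Kurdyka [10] showed that this is possible for functions definable in an o-minimal structure. Bolte, Daniilidis, Ley and Mazet [4] characterized it by metric properties of the level sets and by the finite length of certain curves. They also constructed a convex function in the plane for which it fails at the minimal level.

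We go below Lipschitz regularity and find the exact threshold. Call $\Phi:[0,\infty[\to[0,\infty[$ a *Young function* if it is convex, $\Phi(0)=0$ and $\Phi(h)/h\to\infty$ as $h\to\infty$. Let $n\ge3$, and consider the complete, continuous, locally nonsatiated preferences having a normal field $\nu\in W^{1,1}_{loc}$ with $\Phi(|D\nu|)\in L^1_{loc}$. We prove that all of them have a continuous utility function satisfying (1) everywhere if and only if

$$\int^{\infty}\Big(\frac h{\Phi(h)}\Big)^{1/(n-2)}dh<\infty . \tag{2}$$

This is Calderón's condition [5] in dimension $n-1$. For $\Phi(h)=h^p$ it reads $p>n-1$, so $\nu$ may be discontinuous and the preference may have saddle points. In the plane, bounded variation suffices, and the indifference curves may have corners. The utility of $z$ is essentially the measure of the set of points preferred to $z$, for a density that involves $\Phi(|D\nu|)$. It cannot in general be chosen Lipschitzian.

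The counterexamples are strictly convex and monotone, and (1) fails at *every* point for *every* continuous utility function. In each dimension $n\geq 2$ their normal field can be given any modulus of continuity weaker than the Lipschitz one.

Measuring a contour set to obtain a utility function is an idea of Neuefeind [12]. To make this function steep, we regard the layer between two indifference surfaces as a diffuse hypersurface, in the spirit of Ilmanen [8], and apply to it the computation behind Allard's monotonicity formula [1]. The thin parts of the layer are treated by a covering argument like that in Topping's diameter estimate [16].

Section 2 introduces normal fields. Section 3 establishes the main estimate, and Section 4 constructs the utility function. Section 5 gives the counterexamples. Section 6 returns to $(P)$, and Section 7 treats differentiable functions.

## 2 Normal fields and preliminaries

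Let $n\ge2$, put $m=n-1$, and let $\Omega\subset\mathbb R^n$ be open and nonempty. We write $B(z,r)$ and $\bar B(z,r)$ for open and closed balls, $|E|$ for Lebesgue measure, $\alpha_n=|B(0,1)|$, and $\mathcal H^m$ for Hausdorff measure. Vectors and matrices carry the Euclidean norm, and $d(z,\emptyset)=\infty$. For $BV$ functions, sets of finite perimeter and the reduced boundary $\partial^*F$ we refer to [2].

In $\mathbb R^n$, the approximate subdifferential $\partial u(z)$ of a continuous function is the set of limits of Fréchet subgradients at points tending to $z$. We denote by $\partial^\infty u$ and $N$ the associated singular subdifferential and normal cone [14]. A point $z$ is *critical* if $0\in\partial u(z)$. Since $\partial u$ has closed graph, (1) says exactly that $\bar z$ is not critical. We recall a standard consequence.

**Lemma 2.1** *If $u$ is continuous near $\bar z$ and $0\notin\partial u(\bar z)$, there is $a>0$ such that*
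$$d(z,\{u\le r\})\le a\,(u(z)-r)$$
*for all $(z,r)$ near $(\bar z,u(\bar z))$ with $r<u(z)$.*

**Proof.** Choose $c>0$ and a closed ball around $\bar z$ on which $d(0,\partial u)>c$. Let $y$ minimize $\max(u-r,0)+c|\cdot-z|$ on this ball. Then $c|y-z|\le u(z)-r$, so $y$ is an interior point. If $u(y)>r$, the sum rule gives $d(0,\partial u(y))\le c$, which is impossible. Take $a=1/c$. $\diamondsuit$

By a *continuous preference* on $\Omega$ we mean the strict part $\prec$ of a complete preorder whose upper and lower contour sets are closed in $\Omega$. By [6] it has a continuous utility function $v$, that is, $z'\prec z$ if and only if $v(z')<v(z)$. Put
$$\mathcal L(z)=\{z':z'\prec z\},\qquad F_t=\{z\in\Omega: v(z)\le t\}.$$
The preference is *locally nonsatiated* if $z\in cl\mathcal L(z)$ for all $z$, or equivalently if $v$ has no local minimum. In that case $cl\mathcal L(z)=F_{v(z)}$, closures being taken in $\Omega$, and the preference is regular in the sense of [3]. The multiplier cone of [3] is
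$$\tilde N(z)=\limsup_{z',z''\to z}N(cl\mathcal L(z''),z').$$

**Definition 2.1** *Let $v:\Omega\to\mathbb R$ be continuous, let $I$ be an open interval and let $U=v^{-1}(I)$. A measurable field $\nu$ of unit vectors is a normal field of $v$ on $U$ if the following holds for all $t$ in a dense subset $T$ of $I$. The set $F_t$ has locally finite perimeter in $\Omega$, and $\mathcal H^m$-almost every point of $\partial^*F_t$ is a Lebesgue point of $\nu$ at which the Lebesgue value is the outer normal to $F_t$.*

*A normal field of a preference is a normal field on $\Omega$, with $I=\mathbb R$, of one of its continuous utility functions.*

The definition covers the two natural situations.

**Proposition 2.1** *Let $\prec$ be continuous and locally nonsatiated, with continuous utility function $v$. A measurable unit field $\nu$ is a normal field of $\prec$ in each of the following cases:*

*i) $\nu\in BV_{loc}(\Omega;\mathbb R^n)$ and $\tilde N(z)=\mathbb R_+\nu(z)$ outside an $\mathcal H^m$-null set $\Sigma$;*

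*ii) $v$ is locally Lipschitzian and $\nabla v=|\nabla v|\nu$ almost everywhere.*

**Proof.** i) Since $\tilde N$ has closed graph, the restriction of $\nu$ to $\Omega\setminus\Sigma$ is continuous. Hence each $z\notin\Sigma$ is a Lebesgue point with value $\nu(z)$.

At a boundary point $z\notin\Sigma$ of $F_t$, the cone $N(F_t,z)$ is nontrivial and therefore equals $\mathbb R_+\nu(z)$. Thus, near $z$ and in suitable coordinates, $F_t$ is the epigraph of a Lipschitzian function [14, 9.42]. So $F_t$ has a Lipschitzian boundary outside a relatively closed set $\Sigma_t\subset\Sigma$, and its outer normal is $\nu$ almost everywhere on that boundary.

Let $0\le\zeta\le1$ be Lipschitzian with compact support in $\Omega\setminus\Sigma_t$, and let $\nu_\varepsilon$ be a mollification of $\nu$. Applying the Gauss–Green formula to $\zeta\nu_\varepsilon$ and letting $\varepsilon\to0$, we get
$$|D(\zeta1_{F_t})|(\Omega)\le\int|\nabla\zeta|+\int_{\partial F_t}\zeta\,d\mathcal H^m\le2\int|\nabla\zeta|+n|D\nu|(\operatorname{supp}\zeta).$$
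Now let $\zeta$ have any compact support in $\Omega$. The compact set $\Sigma_t\cap\operatorname{supp}\zeta$ is $\mathcal H^m$-null. Hence there are Lipschitzian functions $0\le\eta_j\le1$, vanishing near it, with $\|1-\eta_j\|_{W^{1,1}}\to0$. The estimate for $\zeta\eta_j$ and the lower semicontinuity of the variation give $\zeta1_{F_t}\in BV$.

ii) By the coarea formula [2, Theorem 3.40], almost every $F_t$ has locally finite perimeter, and a given Lebesgue null set meets almost every $\partial^*F_t$ in an $\mathcal H^m$-null set. If $\nu_t$ is the outer normal to $F_t$, the same formula gives, for compact $K\subset\Omega$,
$$\int_{\mathbb R}\int_{K\cap\partial^*F_t}(1-\langle\nu,\nu_t\rangle)\,d\mathcal H^m\,dt=\int_K(|\nabla v|-\langle\nu,\nabla v\rangle)=0 .\quad\diamondsuit$$

Our regularity hypothesis on a normal field on $U$ also defines a measure $\mu$ on $U$.

**(H)** One of the following holds.

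- $n=2$ and $\nu\in BV_{loc}(U;\mathbb R^2)$. We then put $\mu=dz+|D\nu|$.
- $n\ge3$, $\nu\in W^{1,1}_{loc}(U;\mathbb R^n)$, and $\Phi(|D\nu|)\in L^1_{loc}(U)$ for a Young function satisfying (2). We then put $\mu=(1+\Phi(|D\nu|))\,dz$.

For $n\ge3$ and any Young function $\Phi$, define
$$\gamma(\rho)=\max\{h\ge0:\Phi(h)\le h\rho^{1-m}\},\qquad\rho>0 .$$
This function is finite and nonincreasing. Distinguishing the cases $h>\gamma(\rho)$ and $h\le\gamma(\rho)$, we see that
$$h\rho^{1-m}\le\Phi(h)+\gamma(\rho)\rho^{1-m}\qquad(h\ge0). \tag{3}$$
As $\Phi(h)/h$ is nondecreasing, $\gamma(\rho)\ge h>0$ is equivalent to $\rho\le(h/\Phi(h))^{1/(n-2)}$. By Fubini's theorem,
$$\text{(2) holds}\iff\int_0^1\gamma(\rho)\,d\rho<\infty. \tag{4}$$

## 3 An error bound for the level sets

In this section $v$, $I$, $U$, $T$ and $\nu$ are as in Definition 2.1, and (H) holds. Fix $\delta=\delta(n)\in\,]0,\alpha_n[$ with $2^{-m}\delta^{m/n}\ge5\delta$. If $n=2$, put $R_0=1$. If $n\ge3$, use (4) to choose $R_0\in\,]0,1]$ with
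$$\int_0^{R_0}\gamma\le\min\Big(2^{-n-3},\frac{\delta}{2n\alpha_n}\Big). \tag{5}$$

In the next three lemmas we fix $s<t$ in $T$ and write
$$S=\{s<v\le t\},\qquad S'=\{s\le v\le t\}.$$
Let $\kappa$ be the restriction of the measure $|D\nu|$ to $S'$ if $n=2$, and to $S$ if $n\ge3$.

**Lemma 3.1** *Let $\zeta\ge0$ be a Lipschitzian function with compact support in $\{v>s\}$, and let $V$ be a Lipschitzian vector field with compact support in $\Omega$. Then*
$$|D(\zeta1_S)|(\mathbb R^n)\le2\int_S|\nabla\zeta|+n\int\zeta\,d\kappa, \tag{6}$$
$$\int_S\big(\operatorname{div}V-\langle\nu,DV\nu\rangle\big)\le2n\int|V|\,d\kappa. \tag{7}$$

**Proof.** The supports meet $S'$ in compact subsets of $U$. After multiplying by a cutoff equal to $1$ near these subsets, we may assume that the supports lie in $U$.

The mollifications $\nu_\varepsilon$ satisfy $|\nu_\varepsilon|\le1$ and converge to $\nu$ at its Lebesgue points. For continuous $\xi\ge0$ with compact support in $U$,
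$$\limsup_{\varepsilon\to0}\int_S\xi|D\nu_\varepsilon|\le\int\xi\,d\kappa .$$
For $n\ge3$ this follows from $D\nu_\varepsilon\to D\nu$ in $L^1_{loc}$. For $n=2$ it holds because $|D\nu_\varepsilon|$ is at most the mollification of $|D\nu|$ and $\xi1_{S'}$ is upper semicontinuous.

For a Lipschitzian field $W$ with compact support in $U$, the Gauss–Green formula reads
$$\int_S\operatorname{div}W=\int_{\partial^*F_t}\langle W,\nu\rangle\,d\mathcal H^m-\int_{\partial^*F_s}\langle W,\nu\rangle\,d\mathcal H^m .$$
The field $W=\zeta\nu_\varepsilon$ vanishes on $\partial^*F_s$. In the limit we obtain
$$\int_{\partial^*F_t}\zeta\,d\mathcal H^m\le\int_S|\nabla\zeta|+n\int\zeta\,d\kappa,$$
and (6) follows from the product rule.

For $W=V-\langle V,\nu_\varepsilon\rangle\nu_\varepsilon$, both boundary integrals tend to $0$ by dominated convergence. Moreover
$$\operatorname{div}V-\langle\nu_\varepsilon,DV\nu_\varepsilon\rangle=\operatorname{div}W+\langle V,\nu_\varepsilon\rangle\operatorname{div}\nu_\varepsilon+\langle V,D\nu_\varepsilon\nu_\varepsilon\rangle .$$
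The last two terms are together at most $2n|V||D\nu_\varepsilon|$. This proves (7). $\diamondsuit$

The next lemma says that the layer $S$ has the volume growth of an $m$-dimensional surface whose thickness is controlled by $\mu(S')$.

**Lemma 3.2** *If $0<\rho\le R\le R_0$ and $\bar B(y,R)\subset\Omega$, then*
$$|S\cap B(y,\rho)|\le8\,(\rho/R)^m\,\mu(S'\cap B(y,R)).$$

**Proof.** Take $y=0$ and put $\theta(\rho)=\rho^{-m}|S\cap B(0,\rho)|$. We use (7) with
$$V(x)=\big(\max(|x|,\rho)^{-m}-R^{-m}\big)^+x .$$
For $|x|<\rho$, the integrand on the left is $m(\rho^{-m}-R^{-m})$. For $\rho<|x|<R$ it is
$$m|x|^{-m-2}\langle x,\nu\rangle^2-mR^{-m}\ge-mR^{-m}.$$
Since $|V(x)|\le|x|^{1-m}$ and $2n/m\le4$,
$$\theta(\rho)\le\theta(R)+4\int_{B(0,R)}|x|^{1-m}\,d\kappa. \tag{8}$$
For $n=2$ the kernel equals $1$, and the lemma follows.

Let $n\ge3$, and put $\Theta=\sup_{0<\rho\le R}\theta(\rho)$, which is at most $\alpha_nR$. With $\rho_j=2^{-j}R$, a decomposition into annuli gives
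$$\int_{S\cap B(0,R)}\gamma(|x|)|x|^{1-m}dx\le\sum_{j\ge0}\gamma(\rho_{j+1})\rho_{j+1}^{1-m}\,\Theta\rho_j^m\le2^n\Theta\int_0^R\gamma\le\frac\Theta8 .$$
Now apply (3) in (8), with $h=|D\nu(x)|$ and radius $|x|$. We obtain
$$\Theta\le\theta(R)+4\int_{S\cap B(0,R)}\Phi(|D\nu|)+\frac\Theta2 .$$
As $R\le1$, this yields $\Theta\le8R^{-m}\mu(S\cap B(0,R))$. $\diamondsuit$

Where the layer is thin, the normal field has to turn.

**Lemma 3.3** *Suppose that $0<r\le R_0$, $\bar B(y,r)\subset\{v>s\}$, $v(y)<t$ and $|S\cap B(y,r)|<\delta r^n$. Then there is $\rho\in\,]0,r]$ with*
$$\mu(S'\cap B(y,\rho))\ge\frac{\delta\rho}{2n}.$$

**Proof.** The point $y$ is interior to $S$, and $\delta<\alpha_n$. Hence for some $\rho=2^{-j}r$, $j\ge0$,
$$|S\cap B(y,\rho)|<\delta\rho^n,\qquad|S\cap B(y,\rho/2)|\ge\delta(\rho/2)^n .$$
Let $0\le\zeta\le1$ equal $1$ on $B(y,\rho/2)$ and $0$ outside $B(y,\rho)$, with $|\nabla\zeta|\le2/\rho$. The Sobolev inequality $\|\zeta1_S\|_{L^{n/m}}\le|D(\zeta1_S)|(\mathbb R^n)$ and (6) give
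$$5\delta\rho^m\le2^{-m}\delta^{m/n}\rho^m\le4\delta\rho^m+n\,\kappa(B(y,\rho)).$$
Thus $\kappa(B(y,\rho))\ge\delta\rho^m/n$, which settles the case $n=2$. For $n\ge3$, (3) gives
$$\frac{\delta\rho}n\le\rho^{1-m}\int_{S\cap B(y,\rho)}|D\nu|\le\mu(S\cap B(y,\rho))+\alpha_n\gamma(\rho)\rho^2 .$$
Since $\rho\gamma(\rho)\le\int_0^{R_0}\gamma$, the last term is at most $\delta\rho/(2n)$ by (5). $\diamondsuit$

We can now prove the main estimate. Its essential feature is that the right-hand side involves only the layer between the two levels, so that it can be summed over consecutive layers.

**Theorem 3.1** *Let $v:\Omega\to\mathbb R$ be continuous. Suppose that $v$ has no local minimum in $U=v^{-1}(I)$ and has a normal field on $U$ satisfying (H). Let $0<R\le R_0$, and let $z\in U$ with $\bar B(z,2R)\subset\Omega$. Then for every $s\in I$ with $s<v(z)$,*
$$\min\{R,\,d(z,F_s)\}\le c_nR^{1-n}\,\mu\big(\{s\le v\le v(z)\}\cap B(z,2R)\big), \tag{9}$$
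*where $c_n$ depends only on $n$.*

**Proof.** First let $s<v(z)<t$ with $s,t\in T$, and put $r=\min\{R,d(z,F_s)\}>0$. Then $v>s$ on $B(z,r)$. Consider
$$E=\{y\in B(z,r/2):v(y)<t\}.$$

Suppose that $|S\cap B(y,r/2)|\ge\delta(r/2)^n$ for some $y\in E$. Then Lemma 3.2 gives
$$r\le16\delta^{-1}R^{-m}\mu(S'\cap B(z,2R)).$$

Otherwise, Lemma 3.3 attaches to each $y\in E$ a ball $B(y,\rho_y)\subset B(z,r)$ with $\mu(S'\cap B(y,\rho_y))\ge\delta\rho_y/(2n)$. By Vitali's lemma there are countably many disjoint balls $B(y_i,\rho_i)$ among these such that the balls $B(y_i,5\rho_i)$ cover $E$.

For $0<\tau<r/2$, a minimizer of $v$ on $\bar B(z,\tau)$ belongs to $E\subset U$. It is not a local minimum of $v$, so it lies at distance $\tau$ from $z$. The function $|\cdot-z|$ therefore maps $E$ onto $[0,r/2[$. Hence
$$\frac r2\le10\sum_i\rho_i\le\frac{20n}\delta\,\mu(S'\cap B(z,r)).$$

In both cases $r\le c_nR^{-m}\mu(S'\cap B(z,2R))$ with $c_n=40n/\delta$.

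For arbitrary $s$, apply this to levels $s_j\uparrow s$ and $t_j\downarrow v(z)$ in $T$, with $t_j>v(z)$. We have $d(z,F_s)\le d(z,F_{s_j})$. The sets $\{s_j\le v\le t_j\}\cap B(z,2R)$ have finite $\mu$-measure and decrease to the set in (9). $\diamondsuit$

## 4 Utility functions without critical points

**Theorem 4.1** *Let $\prec$ be a continuous, locally nonsatiated preference on $\Omega$ with a normal field satisfying (H). Choose a continuous $w:\Omega\to\,]0,\infty[$ with $\int w\,d\mu<\infty$. Let $\mathcal I$ be the union of the (at most countably many) indifference classes of positive $\mu$-measure. Then*
$$u(z)=\int_{\mathcal L(z)\setminus\mathcal I}w\,d\mu \tag{10}$$
*is a continuous utility function for $\prec$, and it satisfies (1) at every $\bar z\in\Omega$.*

**Proof.** Let $v$ be as in Definition 2.1. Let $\sigma$ be the image under $v$ of the finite measure $w\mu$, and let $\varphi$ be the distribution function of the nonatomic part of $\sigma$. Then $\varphi$ is continuous and nondecreasing, and $u=\varphi\circ v$.

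Fix $\bar z$ and $R\le R_0$ with $\bar B(\bar z,4R)\subset\Omega$, and put $K=\bar B(\bar z,2R)$. By Theorem 3.1 there is $b>0$ such that
$$\min\{R,d(y,F_s)\}\le b\,\sigma([s,v(y)])\qquad(y\in K,\ s<v(y)). \tag{11}$$

We first remove the atoms from this estimate. Let $z\in B(\bar z,R)$ and $s<v(z)$, and suppose that $\Delta=\varphi(v(z))-\varphi(s)$ satisfies $b\Delta<R$. We claim that
$$d(z,F_s)\le b\Delta. \tag{12}$$

Take $\varepsilon>0$ with $b(\Delta+2\varepsilon)+\varepsilon<R$. Choose a set $Q\subset\mathbb R$ of $k\ge1$ points outside which the atoms of $\sigma$ have total mass less than $\varepsilon$. The function
$$y\mapsto v(y)-\min\{v(y'):|y'-y|\le\varepsilon/(2k)\}$$
is continuous and positive on $K$, so it has a minimum $\eta>0$. Choose levels $v(z)=s_0>s_1>\dots>s_l=s$ with $s_j-s_{j+1}\le\eta$.

Starting from $z_0=z$, we construct points $z_j\in F_{s_j}\cap K$. If $[s_{j+1},s_j]$ meets $Q$, which happens for at most $2k$ indices, the choice of $\eta$ gives $z_{j+1}\in F_{s_{j+1}}$ within $\varepsilon/(2k)$ of $z_j$. Otherwise $b\,\sigma([s_{j+1},s_j])<R$, and (11) gives $z_{j+1}\in F_{s_{j+1}}$ within $b\,\sigma([s_{j+1},s_j])$ of $z_j$. (If already $z_j\in F_{s_{j+1}}$, take $z_{j+1}=z_j$.)

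These bounds add up to at most $\varepsilon+b(\Delta+2\varepsilon)<R$. So the points remain in $K$, and $d(z,F_s)\le\varepsilon+b(\Delta+2\varepsilon)$. Letting $\varepsilon\to0$ proves (12).

Since $\varphi$ is continuous, (12) applies to all $s<v(z)$ close to $v(z)$. Its left side is positive, so $\varphi(s)<\varphi(v(z))$ for these $s$, and hence for all $s<v(z)$. As $\bar z$ is arbitrary, $u$ determines $\prec$.

Finally, let $z_s$ be a point of $F_s$ nearest to $z$. As $s\uparrow v(z)$, (12) gives $z_s\to z$ and
$$0<|z_s-z|\le b\,(u(z)-u(z_s)).$$
Every Fréchet subgradient of $u$ at a point of $B(\bar z,R)$ therefore has norm at least $1/b$. The same holds for their limits, which proves (1). $\diamondsuit$

**Remark 4.1** For $n\ge3$ and $|\Omega|<\infty$, hypothesis (H) holds if $D\nu$ belongs to the Lorentz space $L^{n-1,1}(\Omega)$; compare [9]. Indeed, this means that $\beta^{1/m}$ is integrable, where $\beta(h)=|\{|D\nu|>h\}|+e^{-h}$. Put $\Phi(h)=\int_0^h\beta^{(1-m)/m}$. Then $\int\Phi(|D\nu|)\le\int\beta^{1/m}$, and $h/\Phi(h)\le2\beta(h/2)^{(m-1)/m}$ gives (2).

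We illustrate the theorem with two examples.

**Example 4.1** *(Singular points)* The preference determined by $|x|-|y|$ in the plane, which is Example 3.1 of [3], has a piecewise constant normal field and satisfies (H). For a nondegenerate indefinite quadratic form on $\mathbb R^n$ we have $|D\nu(z)|\le c/|z|$. So (H) holds, with $\Phi(h)=h^p$ and $n-1<p<n$, although $\nu$ is discontinuous. For $n\ge3$, however, (H) excludes jumps of $\nu$ along a hypersurface.

**Example 4.2** *(Non-Lipschitzian utility functions are needed)* Let $v(x,y)=\operatorname{sign}(y)|y|^{e^x}$ on $\mathbb R^2$. The normal field is proportional to $(y\log|y|,1)$ and belongs to $W^{1,p}_{loc}$ for every finite $p$.

Suppose that a utility function $\varphi\circ v$ were Lipschitzian near the origin and not critical there. Apply Lemma 2.1 at the point $(x,t^{e^{-x}})$, for a small fixed $x>0$, and the Lipschitz condition on the line $x=0$. We get
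$$t^{e^{-x}}\le a(\varphi(t)-\varphi(0))\le a't$$
for all small $t>0$, which is false.

## 5 Preferences whose utility functions are critical everywhere

We begin with a periodic form of the fact that points have zero capacity when Calderón's condition fails. For a positive $\mathbb Z^m$-periodic Lipschitzian function $\psi$ on $\mathbb R^m$, put
$$\mathcal E_\Phi(\psi)=\int_{[0,1]^m}\psi\,\Phi(|\nabla\psi|/\psi)\,dx .$$
The function $(a,p)\mapsto a\Phi(|p|/a)$ is convex and positively homogeneous for $a>0$. Hence $\mathcal E_\Phi$ is sublinear. It is also invariant under translations.

**Lemma 5.1** *Let $n\ge3$, and let $\Phi$ be a Young function for which (2) fails. For every $b\ge1$ there is a positive trigonometric polynomial $\psi$ of mean $1$ with $\psi(0)\ge b$ and $\mathcal E_\Phi(\psi)\le1$.*

**Proof.** Let $0<\varepsilon<1/2$. By (4) there is $\rho_0\in\,]0,\varepsilon[$ with $\int_{\rho_0}^\varepsilon\gamma(\rho/\varepsilon)\,d\rho=\log(3b)$. Put $h(\rho)=\gamma(\rho/\varepsilon)$ on $[\rho_0,\varepsilon]$ and $h=0$ elsewhere. Extend
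$$\psi_0(x)=\exp\int_{|x|}^\infty h$$
periodically from $[-\frac12,\frac12]^m$. Then $1\le\psi_0\le\psi_0(0)=3b$. The definition of $\gamma$ gives $\Phi(h(\rho))\rho^{m-1}\le\varepsilon^{m-1}h(\rho)$, so
$$\mathcal E_\Phi(\psi_0)\le3b\,m\alpha_m\,\varepsilon^{m-1}\log(3b).$$
For small $\varepsilon$ this is at most $1$, and the mean of $\psi_0$ lies in $[1,2]$.

The Fejér means of $\psi_0$ are positive, have the same mean and converge uniformly to $\psi_0$. By Jensen's inequality their energy is at most $\mathcal E_\Phi(\psi_0)$. Take one whose value at $0$ is at least $2b$ and divide it by its mean. $\diamondsuit$

**Theorem 5.1** *Let $n\ge2$, and let $\omega:\,]0,\infty[\to\,]0,\infty[$ satisfy $\omega(r)/r\to\infty$ as $r\to0$. If $n\ge3$, let also $\Phi$ be a Young function for which (2) fails. There is a continuous, locally nonsatiated preference on $\Omega=\,]-1,1[^n$ with the following properties.*

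*i) The sets $cl\mathcal L(z)$ are convex, and the indifference surfaces are $C^\infty$ with positive curvature. Their normal $\nu$ is continuous and has positive coordinates, and $\tilde N(z)=\mathbb R_+\nu(z)$ for all $z$.*

*ii) $|\nu(z)-\nu(z')|\le\omega(|z-z'|)$ whenever $|z-z'|>0$ is small enough.*

*iii) If $n\ge3$, then $\nu\in W^{1,1}(\Omega;\mathbb R^n)$ and $\int_\Omega\Phi(|D\nu|)<\infty$.*

*iv) If a continuous function $u$ determines the preference on an open subset of $\Omega$, then $0\in\partial u(z)$ at every point of that subset.*

**Proof.** Write $z=(x,y)\in\mathbb R^m\times\mathbb R$. Let $A\ge1$ be the constant, depending only on $n$, that appears in (14) below. Choose positive trigonometric polynomials $\psi_k$, $k\ge1$, of mean $1$ with $\psi_k(0)\ge4^k$. If $n\ge3$, we also require $\mathcal E_{\Phi(A\cdot)}(\psi_k)\le1$. Lemma 5.1 allows this, because (2) fails for $\Phi(A\,\cdot)$ too.

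Fix $e\in\mathbb R^m$ with $\langle l,e\rangle\ne0$ for all $l\in\mathbb Z^m\setminus\{0\}$. Division of Fourier coefficients gives real trigonometric polynomials $\chi_k$ with $\langle e,\nabla\chi_k\rangle=\psi_k-1$. Put
$$\Lambda_k=A\big(1+2\max_{j\le k}\|\nabla\psi_j\|_\infty\big).$$
Choose $\delta_k\in\,]0,1]$ decreasing to $0$ such that $\omega(r)\ge(\Lambda_{k+1}+2)r$ for $0<r\le\delta_k$. Then choose $N_k\ge k$ so large that $\chi_k/N_k$ and its derivatives up to order $k+1$ have norm at most $\delta_k/(1+\Lambda_k)$. Define
$$G_K(x,t)=t+\sum_{k=1}^K\frac{2^{-k-1}}{N_k}\,\chi_k(x+N_kte),\qquad G=\lim_{K\to\infty}G_K .$$

The convergence is uniform, as is that of the derivatives of each order in $x$. The norms of $G_K-t$, $\nabla_xG_K$ and $D_x^2G_K$ are at most $1/2$. Moreover
$$J_K:=\partial_tG_K=\frac12+2^{-K-1}+\sum_{k=1}^K2^{-k-1}\psi_k(x+N_kte)\ge\frac12 . \tag{13}$$

Let $q(x)=|x|^2+3\sum_ix_i$. By (13), the equations
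$$y+q(x)=G(x,v(x,y)),\qquad y+q(x)=G_K(x,v_K(x,y))$$
define a continuous function $v$ and smooth functions $v_K$. They are strictly increasing in $y$, and $|v_K|\le4n$ on $\Omega$. We take the preference determined by $v$.

i) We have $F_t=\{(x,y)\in\Omega: y+q(x)-G(x,t)\le0\}$. On $]-1,1[^m$, the function $q-G(\cdot,t)$ is smooth and has a positive definite Hessian and positive partial derivatives. The outer normal is
$$\nu=\mathbf n\big(\nabla q(x)-\nabla_xG(x,v)\big),\qquad\text{where }\ \mathbf n(p)=\frac{(p,1)}{\sqrt{1+|p|^2}} .$$
It is continuous, and i) follows.

ii) Define $\nu_K$ in the same way from $G_K$ and $v_K$. The map $\mathbf n$ is $1$-Lipschitzian, and $\nabla v_K=(\nabla q-\nabla_xG_K,1)/J_K$. The chain rule therefore gives
$$|D\nu_K|\le A\max\big(1,|\nabla_xJ_K|/J_K\big)\le\Lambda_K\quad\text{on }\Omega, \tag{14}$$
where $J_K$ and $\nabla_xJ_K$ are evaluated at $(x,v_K)$ and $A$ depends only on $n$. Since $|v-v_K|\le2\|G-G_K\|_\infty$, we also have
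$$|\nu-\nu_K|\le\|\nabla_x(G-G_K)\|_\infty+2\|\nabla_xJ_K\|_\infty\|G-G_K\|_\infty\le\delta_K .$$
If $\delta_{K+1}\le r=|z-z'|\le\delta_K$, it follows that
$$|\nu(z)-\nu(z')|\le\Lambda_{K+1}r+2\delta_{K+1}\le\omega(r).$$

iii) Use (14), the change of variable $dy=J_K\,dt$, and the sublinearity of the energy in (13). This gives
$$\int_\Omega\Phi(|D\nu_K|)\le2^n\Phi(A)+2^m\int_{-4n}^{4n}\mathcal E_{\Phi(A\cdot)}(J_K(\cdot,t))\,dt\le2^n\Phi(A)+2^{m+3}n .$$
As $\Phi$ is superlinear, $(D\nu_K)$ is relatively weakly compact in $L^1$. Since $\nu_K\to\nu$ uniformly, $\nu\in W^{1,1}$, and the bound passes to the limit by convexity.

iv) Suppose that $u$ is not critical at $\bar z=(\bar x,\bar y)$. Near $\bar z$ we have $u=\varphi\circ v$, where
$$\varphi(t)=u(\bar x,G(\bar x,t)-q(\bar x))$$
is continuous and strictly increasing near $v(\bar z)$.

The function $y+q(x)-G(x,s)$ is Lipschitzian on $\Omega$, uniformly in $s$, and is nonpositive on $F_s$. At the point of level $t$ above $x$ it equals $G(x,t)-G(x,s)$. By Lemma 2.1, there are a constant $a'$, a small ball $B\subset\mathbb R^m$ around $\bar x$ and a compact interval $I_0$ around $v(\bar z)$ such that
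$$G(x,t)-G(x,s)\le a'(\varphi(t)-\varphi(s))\qquad(x\in B,\ s<t\text{ in }I_0).$$
By (13), the left side is at least $2^{-k-1}\int_s^t\psi_k(x+N_k\tau e)\,d\tau$ for every $k$. Thus, at each point of $I_0$ where $\varphi$ is differentiable,
$$a'\varphi'(t)\ge2^{-k-1}\sup_{x\in B}\psi_k(x+N_kte).$$
The right side is at least $2^{k-1}$ whenever $-N_kte\in B+\mathbb Z^m$. By Weyl's equidistribution theorem for linear flows on the torus, the measure of the set of such $t\in I_0$ tends to $|I_0||B|>0$ as $k\to\infty$. Hence $\int_{I_0}\varphi'=\infty$, which is impossible for a finite increasing function. $\diamondsuit$

Theorems 4.1 and 5.1 together give the exact criterion.

**Corollary 5.1** *Let $n\ge3$ and let $\Phi$ be a Young function. Consider the continuous, locally nonsatiated preferences on open subsets of $\mathbb R^n$ that have a normal field $\nu\in W^{1,1}_{loc}$ with $\Phi(|D\nu|)\in L^1_{loc}$. The following are equivalent:*

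*i) condition (2) holds;*

*ii) each of these preferences has a continuous utility function without critical points;*

*iii) each of them has a continuous utility function with at least one noncritical point.*

*For $\Phi(h)=h^p$, $1<p<\infty$, these statements hold if and only if $p>n-1$.*

## 6 Karush-Kuhn-Tucker and Fritz-John Lagrange multipliers

Let $\prec$ be continuous and locally nonsatiated on $\Omega$, and let $f$ take its values in $\Omega$. Let $\bar x$ be a solution to $(P)$, that is, a feasible point such that no feasible $x$ has $f(x)\prec f(\bar x)$. Assume that $f$ is Lipschitzian near $\bar x$ and that $g$ is strongly compactly Lipschitzian at $\bar x$. This notion, calmness, compactly epi-Lipschitzian sets, and the subdifferentials and normal cones in $X$ and $Y$ are as in [3]. Put $M(y)=\{x\in C:g(x)+y\in D\}$.

Theorem 3.2 of [3] states that, if $M$ is calm at $(0,\bar x)$, then
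$$0\in\partial(z^*\circ f)(\bar x)+\partial(y^*\circ g)(\bar x)+N(C,\bar x) \tag{15}$$
for some $z^*\in\tilde N(f(\bar x))$ and $y^*\in N(D,g(\bar x))$ with $z^*\neq0$. If instead $D$ is compactly epi-Lipschitzian at $g(\bar x)$, Theorem 4.1 of [3] gives the same conclusion with $(z^*,y^*)\ne0$ in place of $z^*\ne0$.

**Corollary 6.1** *Suppose also that $\prec$ has a normal field satisfying (H), and let $u$ be given by (10). Then*
$$\tilde N(z)=\partial^\infty u(z)\cup\bigcup_{\lambda>0}\lambda\,\partial u(z)\qquad\text{for all }z\in\Omega. \tag{16}$$
*In both multiplier rules, $z^*$ can therefore be taken in $\partial u(f(\bar x))\cup\partial^\infty u(f(\bar x))$.*

**Proof.** In finite dimensions, Proposition 3.2 of [3] gives (16) for every continuous utility function satisfying (1). Apply Theorem 4.1, and multiply $(z^*,y^*)$ by a suitable positive number. $\diamondsuit$

**Example 6.1** Take the preference of Theorem 5.1, and let $f$ be the identity near $\bar x\in\Omega$. For every continuous utility function $u$, the scalar condition
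$$0\in\partial u(\bar x)+\partial(y^*\circ g)(\bar x)+N(C,\bar x)$$
holds with $y^*=0$ at every feasible point, optimal or not. In contrast, under calmness (15) holds at a solution with the specific multiplier $z^*=\nu(\bar x)$. So the rule for general preferences carries information that this scalar condition loses, even for a strictly convex monotone preference in the plane.

## 7 The differentiable case

For a $C^1$ function, Theorem 3.1 yields a Kurdyka–Łojasiewicz inequality without analyticity or definability.

**Corollary 7.1** *Let $v\in C^1(\Omega)$, $v(\bar z)=0$ and $0<\beta<\infty$. Suppose that $\nabla v\ne0$ on $U=\{0<v<\beta\}$, and that $\nu=\nabla v/|\nabla v|$ satisfies (H) on $U$ with $\mu(U)<\infty$. Then there are $R>0$ and $\varphi\in C([0,\beta[)\cap C^1(]0,\beta[)$, with $\varphi(0)=0$ and $\varphi'>0$, such that*
$$\varphi'(v(z))\,|\nabla v(z)|\ge1\qquad\text{for all }z\in U\cap B(\bar z,R).$$

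**Proof.** The level sets in $U$ are $C^1$ hypersurfaces, so $\nu$ is a normal field, and $v$ has no local minimum in $U$. Choose $R\le R_0$ with $\bar B(\bar z,3R)\subset\Omega$. For $0<t<\beta$, put
$$\pi(t)=\mu(\{0<v\le t\}),\qquad k(t)=\sup\{|\nabla v(z)|^{-1}:z\in\bar B(\bar z,R),\ v(z)=t\},$$
with $\sup\emptyset=0$.

Suppose that $\pi$ is differentiable at $t=v(z)$, where $z\in\bar B(\bar z,R)$. As $s\uparrow t$, Theorem 3.1 gives points $z_s\in F_s$ with
$$|z_s-z|\le c_nR^{1-n}(\pi'(t)+o(1))(t-s).$$
On the other hand, $t-s\le(|\nabla v(z)|+o(1))|z_s-z|$. Hence $k\le c_nR^{1-n}\pi'$ almost everywhere, and $k$ is integrable.

We finish by a regularization as in [4]. By compactness, $k$ is finite and upper semicontinuous, so on compact intervals it is a decreasing limit of continuous functions. Let $(\eta_j)$ be a locally finite continuous partition of unity on $]0,\beta[$ with compact supports. Choose continuous functions $k_j>k$ on $\operatorname{supp}\eta_j$ with $\int\eta_j(k_j-k)\le2^{-j}$. Then
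$$\varphi(t)=\int_0^t\sum_j\eta_jk_j$$
has the required properties. $\diamondsuit$

## References

[1] W. K. Allard, On the first variation of a varifold, Ann. of Math. **95** (1972), 417-491.

[2] L. Ambrosio, N. Fusco and D. Pallara, Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, 2000.

[3] S. Bellaassali and A. Jourani, Lagrange multipliers for multiobjective programs with a general preference, Set-Valued Anal. **16** (2008), 229-243.

[4] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc. **362** (2010), 3319-3363.

[5] A. P. Calderón, On the differentiability of absolutely continuous functions, Riv. Mat. Univ. Parma **2** (1951), 203-213.

[6] G. Debreu, Continuity properties of Paretian utility, Internat. Econom. Rev. **5** (1964), 285-293.

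[7] G. Debreu, Smooth preferences, Econometrica **40** (1972), 603-615; corrigendum, **44** (1976), 831-832.

[8] T. Ilmanen, Convergence of the Allen-Cahn equation to Brakke's motion by mean curvature, J. Differential Geom. **38** (1993), 417-461.

[9] J. Kauhanen, P. Koskela and J. Malý, On functions with derivatives in a Lorentz space, Manuscripta Math. **100** (1999), 87-101.

[10] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier **48** (1998), 769-783.

[11] A. Mas-Colell, The recoverability of consumers' preferences from market demand behavior, Econometrica **45** (1977), 1409-1430.

[12] W. Neuefeind, On continuous utility, J. Econom. Theory **5** (1972), 174-176.

[13] F. Rampazzo, Frobenius-type theorems for Lipschitz distributions, J. Differential Equations **243** (2007), 270-300.

[14] R. T. Rockafellar and R. J-B. Wets, Variational Analysis, Springer, Berlin, 1998.

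[15] S. Simić, Lipschitz distributions and Anosov flows, Proc. Amer. Math. Soc. **124** (1996), 1869-1877.

[16] P. Topping, Relating diameter and mean curvature for submanifolds of Euclidean space, Comment. Math. Helv. **83** (2008), 539-546.

[17] Q. J. Zhu, Hamiltonian necessary conditions for a multiobjective optimal control problem with endpoint constraints, SIAM J. Control Optim. **39** (2000), 97-112.
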